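\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,mathpazo,tikz}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}

\title{\bf Characterising leadership in an organisational structure:\\ axioms that force the Average Forest measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Average Forest (AF) measure of Flores, Molina and Tejada scores each member of an organisation by averaging a marginal contribution over the maximal spanning forests of its chart. Both the marginal formula and the uniform average are postulated. This paper derives the measure from axioms that mention no forests, marginal contributions or probabilities. On the class of all finite circuit-free digraphs with non-negative superadditive games, AF is the only non-negative measure with five properties. Three concern the sum of the scores: it is additive in the game, it never exceeds the worth of the grand coalition, and it is normalised on fixed-cost games. The fourth is locality: up to renaming, a score depends only on the chart and the game restricted to the agent and his subordinates, and on how many direct superiors each subordinate has. The fifth allows a null agent without subordinates to be removed. The five properties are independent, and uniqueness fails if the number of agents is capped at any $n_0\ge4$. A second characterisation assumes no additivity: it replaces the first three properties by marginality and by efficiency on charts with a single source.

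\smallskip
\noindent{\bf Keywords:} TU game, organisational structure, Average Forest measure, hierarchical outcome, axiomatisation, exchangeability

\smallskip
\noindent{\bf JEL Classification Number:} C71

\noindent{\bf Mathematics Subject Classification:} 91A12, 91A43, 60G09
\end{abstract}

\section{Introduction and Motivation}

When every member of an organisation has at most one superior, there is a standard way of crediting managers for what their teams achieve. In the hierarchical outcome of Demange (2004), a manager receives the worth of his team minus the worths of the subteams that he coordinates. Many organisations are not of this kind. An engineer may be available to several project leaders, who in turn answer to several directors. The chart then does not say who is in whose team, and it is no longer clear what a manager should be credited with.

Flores, Molina and Tejada (2025) propose an answer for any chart without circuits. Each agent follows one of his direct superiors, which produces a maximal spanning forest. The Average Forest (AF) measure is the mean of the hierarchical outcomes of all these forests, and the sum of the scores is the productivity of the organisation. The equal probability of the forests is adopted as a non-informative prior. It is a strong hypothesis, since it makes all the agents choose their superiors independently. If the managers were ranked at random and everybody followed the best ranked superior available, the prior would be just as symmetric, but both leadership and productivity would change. The resulting measure shares with AF linearity, the dummy property, feasibility and dependence on the local digraph alone (Example~\ref{ex:priority}). These properties therefore do not tell us whether AF describes the organisation or the prior.

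We show that no prior has to be chosen. The central requirement is that a manager can be evaluated from the records of his own unit: who reports to whom within it, what its coalitions are worth, and how many direct superiors each of his subordinates has. We also require that removing an agent who contributes nothing and supervises nobody leaves the other scores unchanged. The remaining requirements bear only on the sum of the scores, which must be additive, feasible, and normalised on the games in which teams differ only by size and pay a fixed cost. Theorem~\ref{th:main} states that, on all finite circuit-free charts with non-negative superadditive games, AF is the only non-negative measure with these five properties. Theorem~\ref{th:young} gives a second characterisation, in the manner of Young (1985), in which additivity is also a consequence.

The reason for this rigidity can be seen with three managers, each pair of whom shares a large pool of subordinates. By locality, a manager cannot tell his two pools apart, so he obtains almost the same proportion of both. The proportions of any two managers add up to one, and hence all three are almost exactly one half. This leaves no room for correlation among the subordinates. Most of the work consists in showing that a measure satisfying the axioms comes from random teams in the first place, and in carrying this argument through a chart of arbitrary depth.

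We know of no earlier characterisation of the AF measure. When the chart is a forest, AF is the hierarchical outcome, which Khmelnitskaya (2010) characterises by component efficiency and successor equivalence. Averages of hierarchical outcomes on undirected graphs without cycles are characterised by Herings et al.\ (2008), van den Brink (2009) and B\'eal et al.\ (2010). For graphs with cycles, Baron et al.\ (2011) characterise the average over a prescribed set of spanning trees, using an axiom that is stated in terms of that set. The web values of Khmelnitskaya and Talman (2014) are characterised on digraphs without circuits, but they pay each agent together with all his subordinates their full worth, so they do not model competition for a subordinate. On the attachment game, AF reduces to the $\beta$-measure of van den Brink and Gilles (2000), and the maximal spanning forests appear in that literature as simple subnetworks (van den Brink and Borm, 2002). That game only sees the probability of each single arc, so the question of correlation does not arise there.

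Several ideas in the proof have antecedents. Obtaining a lottery from linearity and positivity follows Weber (1988). The use of many interchangeable copies of an agent is a second-moment form of de Finetti's theorem (see Diaconis and Freedman, 1980), and resembles the monogamy arguments for non-signalling correlations in Masanes et al.\ (2006). Balister et al.\ (2015) prove results of a similar flavour for a different object: on many classes of graphs, a consistent random ordering of the vertices must be uniform.

The paper is organised in the following way. Section~2 fixes the notation. Section~3 introduces the axioms and states the main theorem. Section~4 shows that the axioms give rise to a random division of the agents among the sources, and Section~5 identifies the law of its blocks and completes the proof. Section~6 contains the characterisation without additivity. Section~7 shows that no hypothesis of the main theorem can be dropped, and Section~8 concludes.

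\section{Preliminaries}

\subsection{Transferable utility games}

Throughout, $N$ is a finite non-empty set of agents taken from a fixed infinite population, and $n=|N|$. A \emph{game} on $N$ is a function $v\colon 2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is \emph{superadditive} if $v(Q\cup Q')\ge v(Q)+v(Q')$ for all disjoint $Q,Q'\subseteq N$. We write $\K^N$ for the cone of non-negative superadditive games. Every game in $\K^N$ is monotone. An agent $j$ is \emph{null} if $v(Q)=v(Q\setminus j)$ for all $Q$. Braces are often omitted for singletons.

For a non-empty $T\subseteq N$, the game $e_T$ has worth $1$ at $T$ and $0$ elsewhere, while the \emph{unanimity game} $u_T$ has worth $1$ at the supersets of $T$ and $0$ elsewhere. For $a\ge b\ge0$, the \emph{fixed-cost game} $f_{a,b}\in\K^N$ is
\[
f_{a,b}(Q)=a|Q|-b\qquad(Q\ne\emptyset).
\]
Here each agent produces $a$, and each team costs $b$ to set up. The game $f_{1,1}$ is the \emph{attachment game}. We abbreviate $f=f_{2,1}$. Since $f(i)=1$ and $f(Q\cup Q')-f(Q)-f(Q')=1$ for disjoint non-empty $Q,Q'$, we have $f+e_T\in\K^N$ for all $T$. For the same reason, given any game $w$, we have $tf+w\in\K^N$ for all large $t$.

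\subsection{Graphs}

An \emph{organisational structure}, or simply a structure, is a digraph $\Gamma=(N,A)$ without circuits (directed cycles). An arc $(i,j)$ means that $i$ can supervise $j$. We write $\widehat P(k)$ and $\widehat S(k)$ for the sets of immediate predecessors and immediate successors of $k$, and $\delta(k)=|\widehat P(k)|$ for the in-degree. The set of all successors of $k$ is $S(k)$, and $\bar S(k)=S(k)\cup k$. The \emph{size} of $k$ is $|\bar S(k)|$. A \emph{leaf} is an agent without successors, and a \emph{source} is an agent without predecessors. The set of sources is $So(\Gamma)$. A source is \emph{simple} if it has exactly one immediate successor. We write $\Gamma-Q$ for the subdigraph on $N\setminus Q$.

A coalition is \emph{covered} if it is contained in $\bar S(s)$ for some source $s$. Every subset of every $\bar S(k)$ is covered, and a covered coalition contains at most one source. For a game $w$, define
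\[
w^\Gamma(Q)=\max\Big\{\sum_{C\in\mathcal P}w(C):\ \mathcal P\text{ is a partition of $Q$ into covered coalitions}\Big\}.
\]
This is a version of the usual superadditive cover. Suppose that $w$ is non-negative and superadditive on the subsets of each $\bar S(s)$. Then $w^\Gamma\in\K^N$, because partitions of disjoint coalitions can be joined, and $w^\Gamma$ agrees with $w$ on covered coalitions.

A \emph{maximal spanning forest} of $\Gamma$ is obtained by letting each agent who is not a source choose one immediate predecessor, and keeping only the chosen arcs. The set of these forests is $\F^\Gamma$. The \emph{team} $T_k(F)$ consists of $k$ and his successors in $F$. Any two teams of $F$ are nested or disjoint, and the teams of the sources partition $N$.

\subsection{Organisational situations}

An \emph{organisational situation} is a triple $(N,v,\Gamma)$, with $v\in\K^N$ and $\Gamma$ a structure on $N$. A \emph{leadership measure} $\xi$ assigns a vector of \emph{non-negative} scores $\xi(N,v,\Gamma)\in\mathbb{R}^N_+$ to every organisational situation, for every $N$. We omit $N$ and $\Gamma$ when they are clear. The \emph{productivity} according to $\xi$ is
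\[
W_\Gamma(v)=\sum_{k\in N}\xi_k(N,v,\Gamma).
\]
The \emph{marginal contribution} of $k$ in $F\in\F^\Gamma$ is
\[
m_k^v(F)=v(T_k(F))-\sum_{c:\,(k,c)\in F}v(T_c(F))\ \ge\ v(k).
\]
These contributions add up to the \emph{output} of $F$:
\begin{equation}\label{eq:output}
\sum_{k\in N}m^v_k(F)=\sum_{s\in So(\Gamma)}v(T_s(F)).
\end{equation}

\begin{definition}[Flores et al., 2025]
The \emph{Average Forest measure} is $AF_k(N,v,\Gamma)=\E\,m_k^v(F)$, where $F$ is uniformly distributed on $\F^\Gamma$. Its productivity is denoted by $Prod(N,v,\Gamma)$.
\end{definition}

\section{Characterising leadership in an organisational situation}

We first specify the information on which the evaluation of an agent may rely.

\begin{definition}
The \emph{unit} of $k$ in $\Gamma$ is the subdigraph on $\bar S(k)$, together with the in-degrees in $\Gamma$ of the agents of $S(k)$. An \emph{isomorphism} from the unit of $k$ in $\Gamma$ to the unit of $k'$ in $\Gamma'$ is an isomorphism of these subdigraphs that maps $k$ to $k'$ and preserves these in-degrees.
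\end{definition}

Thus a manager knows how many outside superiors each of his subordinates has, but nothing else about them. We consider the following properties of a leadership measure $\xi$.

\medskip
\emph{Additive productivity (AP)}: $W_\Gamma(v+w)=W_\Gamma(v)+W_\Gamma(w)$ for all $\Gamma$ and all $v,w\in\K^N$.

\smallskip
\emph{Feasibility (FE)}: $W_\Gamma(v)\le v(N)$ for all $\Gamma$ and all $v\in\K^N$.

\smallskip
\emph{Normalisation (NO)}: $W_\Gamma(f_{a,b})=an-b\,|So(\Gamma)|$ for all $\Gamma$ and all $a\ge b\ge0$.

\smallskip
\emph{Locality (LO)}: if $\pi$ is an isomorphism from the unit of $k$ in $\Gamma$ to the unit of $k'$ in $\Gamma'$, and $v(Q)=v'(\pi Q)$ for all $Q\subseteq\bar S(k)$, then $\xi_k(N,v,\Gamma)=\xi_{k'}(N',v',\Gamma')$.

\smallskip
\emph{Null leaf property (NL)}: if $j$ is a leaf of $\Gamma$ and is null in $v$, then $\xi_k(N,v,\Gamma)=\xi_k(N\setminus j,v|_{N\setminus j},\Gamma-j)$ for all $k\ne j$.
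\medskip

Property AP is weaker than additivity of the individual scores. Property NO says that the fixed cost is paid once per source. For the attachment game it asks the scores to add up to the number of agents who have a superior, which is the usual normalisation of power measures on digraphs (van den Brink and Gilles, 2000). Property NL is the null player out property of Derks and Haller (1999), required for leaves only. Note that LO includes anonymity, and implies that the scores depend only on the worths of covered coalitions.

\begin{proposition}\label{pr:AF}
The AF measure satisfies AP, FE, NO, LO and NL.
\end{proposition}

\begin{proof}
The first three properties follow from \eqref{eq:output}, as the teams of the sources partition $N$. In a uniform forest the agents choose independently and uniformly. The team $T_c$ is determined by the choices of the agents of $S(c)$, so it is independent of the choice of $c$. Hence
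\begin{equation}\label{eq:formula}
\E\,m^v_k(F)=\E\,v(T_k)-\sum_{c\in\widehat S(k)}\frac{\E\,v(T_c)}{\delta(c)}.
\end{equation}
The team $T_k$ can be generated by going through $S(k)$, predecessors first, and admitting each agent $j$ with probability $|\widehat P(j)\cap T_k|/\delta(j)$. Its law therefore depends only on the unit of $k$, and so do the laws of the teams $T_c$ in \eqref{eq:formula}. This gives LO. If $j$ is a leaf and $i\neq j$, then $T_i\setminus j$ is distributed as the team of $i$ in $\Gamma-j$. If $j$ is also null, then $v(T_i)=v(T_i\setminus j)$ and $v(T_j)=0$. This gives NL.
\end{proof}

Our main result is the converse. Its proof occupies Sections~4 and~5.

\begin{theorem}\label{th:main}
A leadership measure, defined on all organisational situations, satisfies AP, FE, NO, LO and NL if and only if it is the Average Forest measure.
\end{theorem}

The theorem applies in particular to any other prior on the forests, and to any other way of sharing the output.

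\begin{corollary}\label{co:lottery}
Fix a lottery on $\F^\Gamma$ for every structure $\Gamma$, not depending on the game. Let $\xi$ be a leadership measure whose scores always add up to the expected output of this lottery. If $\xi$ satisfies LO and NL, then $\xi=AF$, and the expected output is $Prod(N,v,\Gamma)$.
\end{corollary}

\begin{proof}
The output of each forest is additive in $v$, is at most $v(N)$, and equals $an-b|So(\Gamma)|$ in $f_{a,b}$. Thus AP, FE and NO hold, and Theorem~\ref{th:main} applies.
\end{proof}

Property LO is stronger than the locality proved for AF by Flores et al.\ (2025, Proposition~3). Their \emph{local digraph} of $k$ contains the outside superiors of the agents of $S(k)$ as nodes, so it also records whether two subordinates have the \emph{same} outside superior. The next example shows that this difference matters.

\begin{example}\label{ex:priority}
Rank the agents uniformly at random, let each agent choose his best ranked immediate predecessor, and let $\xi_k$ be the expected marginal contribution of $k$. This measure is linear and satisfies FE, NO and NL. The score $\xi_k$ depends on the structure only through the local digraph of $k$, and it equals $v(k)$ if all the contributions of $k$ do. Now let $\Gamma^0$ be the structure on the left of Figure~\ref{fig}, and let $v^0=u_{\{1,3,4\}}$. Then $AF_1=1/4$, whereas $\xi_1=1/2$. If agents $3$ and $4$ had two different outside superiors, the unit of agent $1$ would be the same, but $\xi_1$ would be $1/3$. So LO fails.
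\end{example}

\begin{figure}[h]
\centering
\begin{tikzpicture}[ag/.style={circle,draw,inner sep=2pt,font=\bf},gr/.style={rectangle,draw,inner sep=4pt},line width=1pt]
\node[ag] (a1) at (0,1.5) {1}; \node[ag] (a2) at (1.6,1.5) {2};
\node[ag] (a3) at (0,0) {3};   \node[ag] (a4) at (1.6,0) {4};
\draw[->] (a1)--(a3); \draw[->] (a1)--(a4); \draw[->] (a2)--(a3); \draw[->] (a2)--(a4);
\node[ag] (s0) at (5,1.5) {0}; \node[ag] (s1) at (6.8,1.5) {1}; \node[ag] (s2) at (8.6,1.5) {2};
\node[gr] (j2) at (5,0) {$J_2$}; \node[gr] (j1) at (6.8,0) {$J_1$}; \node[gr] (j0) at (8.6,0) {$J_0$};
\draw[->] (s0)--(j2); \draw[->] (s0)--(j1); \draw[->] (s1)--(j2);
\draw[->] (s1)--(j0); \draw[->] (s2)--(j1); \draw[->] (s2)--(j0);
\end{tikzpicture}
\caption{On the left, the structure $\Gamma^0$. On the right, the structure used in Proposition~\ref{pr:star} for $d=2$. Each box stands for $M$ leaves.}
\label{fig}
\end{figure}

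\section{Recovering teams from productivity}

In this section we reduce the theorem to a statement about random partitions. We begin with a construction that will support two inductions.

Given an agent $k$ of $\Gamma$, let $\Gamma\langle k\rangle$ be the following structure. Take the subdigraph on $\bar S(k)$. For each arc $(i,c)$ of $\Gamma$ with $i\notin\bar S(k)$ and $c\in S(k)$, add a new source whose only arc goes to $c$. Then $k$ is a source of $\Gamma\langle k\rangle$ and has the same unit as in $\Gamma$. A new source above $c$ has size $1+|\bar S(c)|$, and $\bar S(c)\subseteq S(k)$. Consequently, if $k$ has size $m$, the following hold in $\Gamma\langle k\rangle$.
\begin{enumerate}
\item[(S1)] Every agent other than $k$ has size less than $m$, or is a simple source of size $m$.
\item[(S2)] If $k$ has exactly one immediate successor $c$, then all the agents of $\widehat P(c)$ are simple sources, and all the remaining agents have size less than $m$.
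\end{enumerate}
For (S2), note that $S(k)=\bar S(c)$. As there are no circuits, $c$ has no predecessor in $S(k)$, and $c\notin\bar S(c')$ for every other $c'\in S(k)$.

\begin{proposition}\label{pr:total}
Two leadership measures that satisfy LO and have the same productivity in every organisational situation are equal.
\end{proposition}

\begin{proof}
Their difference $\psi$ satisfies LO, and its coordinates always add up to zero. We prove $\psi_k(N,v,\Gamma)=0$ by induction on the size $m$ of $k$. If $m=1$, then LO allows us to take $N=\{k\}$, and the claim is clear.

Let $m\ge2$, and suppose first that $k$ has exactly one immediate successor $c$. Let $O$ be the set of immediate predecessors of $c$ in $\Gamma\langle k\rangle$. On the agents of $\Gamma\langle k\rangle$ define
\[
w(Q)=\begin{cases}v\big((Q\cap S(k))\cup k\big)&\text{if }Q\cap O\ne\emptyset,\\ v(Q\cap S(k))&\text{otherwise.}\end{cases}
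\]
A covered coalition contains at most one agent of $O$, so $w$ is non-negative and superadditive on its subsets. Consider the game $w^{\Gamma\langle k\rangle}$ on $\Gamma\langle k\rangle$. By LO, $\psi$ gives every agent of $O$ the number $\psi_k(N,v,\Gamma)$. By (S2) and the induction hypothesis, it gives zero to everybody else. Hence $|O|\,\psi_k(N,v,\Gamma)=0$.

For an arbitrary $k$ of size $m$, take $\Gamma\langle k\rangle$ with the game $Q\mapsto v(Q\cap\bar S(k))$. By (S1), the induction hypothesis and the case just treated, $\psi$ vanishes at every agent other than $k$. It therefore vanishes at $k$, and LO finishes the proof.
\end{proof}

It thus suffices to determine the productivity. We show next that it is the expected worth of a random partition.

\begin{definition}
A \emph{division} of $\Gamma$ is a partition $B=(B_s)_{s\in So(\Gamma)}$ of $N$ such that $s\in B_s\subseteq\bar S(s)$ for every source $s$.
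\end{definition}

Every maximal spanning forest gives a division. The converse is false, since the blocks of a division need not be connected.

\begin{proposition}\label{pr:division}
Let $\xi$ satisfy AP, FE, NO and LO. For every structure $\Gamma$ there is a random division $B$, whose law does not depend on the game, such that
\begin{equation}\label{eq:division}
W_\Gamma(v)=\E\sum_{s\in So(\Gamma)}v(B_s)\qquad\text{for all }v\in\K^N.
\end{equation}
\end{proposition}

\begin{proof}
For $v\in\K^N$, the function $t\mapsto W_\Gamma(tv)$ is additive and non-negative on $[0,\infty)$, hence linear. Every game is a difference of two games of $\K^N$. By AP, $W_\Gamma$ therefore extends to a linear functional on the space of all games on $N$.

Let $\sigma=|So(\Gamma)|$ and let $w$ be any game. For large $t$, the games $tf+w$ and $g=(tf+w)^\Gamma$ belong to $\K^N$ and agree on covered coalitions. Using NO, LO and FE in turn,
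\[
t(2n-\sigma)+W_\Gamma(w)=W_\Gamma(tf+w)=W_\Gamma(g)\le g(N).
\]
A partition of $N$ into $r$ covered coalitions has total worth $2n-r$ in the game $f$. Since each block contains at most one source, $r\ge\sigma$, with equality exactly for the divisions. So for large $t$ the maximum defining $g(N)$ is attained at a division, and $g(N)=t(2n-\sigma)+\max_B\sum_sw(B_s)$. It follows that
\[
W_\Gamma(w)\le\max_B\sum_{s}w(B_s)\qquad\text{for every game }w.
\]
By the separating hyperplane theorem, $W_\Gamma$ lies in the convex hull of the finitely many functionals $w\mapsto\sum_sw(B_s)$.
\end{proof}

Until the end of Section~5, $\xi$ satisfies all five properties, and a random division as in \eqref{eq:division} is fixed for every structure. The axioms link the divisions of different structures as follows.

\begin{proposition}\label{pr:blocks}
Let $k$ be a source of $\Gamma$.
\begin{enumerate}[$(i)$]
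\item If $k'$ is a source of $\Gamma'$ and $\pi$ is an isomorphism from the unit of $k$ to the unit of $k'$, then $\pi B_k$ has the law of the block of $k'$ in $\Gamma'$.
\item If $j\ne k$ is a leaf, then $B_k\setminus j$ has the law of the block of $k$ in $\Gamma-j$.
\item If $c$ is not a source and $O=\widehat P(c)$ consists of simple sources, then with probability one there is exactly one $o\in O$ with $B_o\ne\{o\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v,v'\in\K^N$ differ only on coalitions containing $k$. A source belongs to no unit but his own, so by LO all the other agents have the same score in both games. By \eqref{eq:division},
\begin{equation}\label{eq:probe}
\xi_k(v')-\xi_k(v)=\E\big[v'(B_k)-v(B_k)\big].
\end{equation}

$(i)$ For $k\in T\subseteq\bar S(k)$, equation \eqref{eq:probe} gives $\Prob(B_k=T)=\xi_k(f+e_T)-\xi_k(f)$. By LO, the right-hand side is unchanged when $\Gamma,k,T$ are replaced by $\Gamma',k',\pi T$.

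$(ii)$ Let $k\in T\subseteq N\setminus j$. Extend the games $f+e_T$ and $f$ from $N\setminus j$ to $N$ by making $j$ null. By \eqref{eq:probe}, the scores of $k$ in the two extensions differ by $\Prob(B_k\setminus j=T)$. By NL, this is also the difference of his scores in $\Gamma-j$, which is the probability that his block there is $T$.

$(iii)$ Let $z$ be the attachment game and $\sigma=|So(\Gamma)|$. The structure $\Gamma-O$ has $n-|O|$ agents and $\sigma-|O|+1$ sources, because $c$ is the only new source. Each of its agents has the same unit as in $\Gamma$, because $c$ is a successor of none of them. By LO and NO,
\[
\sum_{o\in O}\xi_o(N,z,\Gamma)=(n-\sigma)-(n-\sigma-1)=1.
\]
For $o\in O$, define $z^o\in\K^N$ by $z^o(Q)=z(Q\setminus o)$. The difference $z-z^o$ is $1$ on the coalitions that strictly contain $\{o\}$, and $0$ elsewhere. By \eqref{eq:probe} and the non-negativity of the scores,
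\[
\Prob(B_o\ne\{o\})=\xi_o(z)-\xi_o(z^o)\le\xi_o(z).
\]
So the number of $o\in O$ with $B_o\ne\{o\}$ has expectation at most one. This number is always at least one, since $c$ lies in the block of some $o\in O$.
\end{proof}

\section{The effect of replicating a subordinate}

To find the law of a block, we replace a leaf by many copies and study the proportion of them that each source obtains. We start with a source all of whose successors are leaves.

\begin{proposition}\label{pr:star}
Let $k$ be a source such that $J=S(k)$ consists of $M\ge1$ leaves, each of in-degree $d$. Then
\[
\E\Big(\frac{|B_k\cap J|}{M}-\frac1d\Big)^2\le\frac{2(d+1)^2}{M}.
\]
\end{proposition}

\begin{proof}
Consider the structure with sources $0,\dots,d$ and disjoint groups $J_0,\dots,J_d$ of $M$ leaves each, in which the immediate predecessors of each agent of $J_t$ are all the sources except $t$ (see Figure~\ref{fig}). For $s\ne t$, put $X_{s,t}=|B_s\cap J_t|/M$. Deleting the groups other than $J_t$ and applying Proposition~\ref{pr:blocks}$(ii)$ and $(i)$, we see that $X_{s,t}$ has the law of $|B_k\cap J|/M$.

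Every permutation of the $dM$ successors of $s$ gives an automorphism of his unit. By Proposition~\ref{pr:blocks}$(i)$, each of them lies in $B_s$ with the same probability $p$, and each pair of them does so with the same probability $q$. Thus, for distinct $s,t,t'$,
\[
\E X_{s,t}^2=\frac pM+\Big(1-\frac1M\Big)q,\qquad \E X_{s,t}X_{s,t'}=q,\qquad \E(X_{s,t}-X_{s,t'})^2=\frac{2(p-q)}M\le\frac2M.
\]
Let $Y_s=\frac1d\sum_{t\ne s}X_{s,t}$, and write $\|X\|=(\E X^2)^{1/2}$. The triangle inequality gives $\|X_{s,t}-Y_s\|\le\sqrt{2/M}$.

Each agent of $J_t$ lies in the block of exactly one source $s\ne t$. Hence $\sum_{s\ne t}X_{s,t}=1$ for every $t$, and $\sum_sY_s=(d+1)/d$. Therefore
\[
Y_t-\frac1d=1-\sum_{s\ne t}Y_s=\sum_{s\ne t}(X_{s,t}-Y_s).
\]
So $\|Y_t-1/d\|\le d\sqrt{2/M}$ for every $t$, and $\|X_{s,t}-1/d\|\le(d+1)\sqrt{2/M}$.
\end{proof}

Now let $\Gamma$ be any structure, and let $j$ be a leaf that is not a source. Put $P=\widehat P(j)$ and $d=|P|$. Let $\Gamma^M$ be obtained from $\Gamma$ by replacing $j$ with a set $J$ of $M$ leaves, each with $P$ as its set of immediate predecessors. For the random division $B^M$ of $\Gamma^M$ and a source $s$, define
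\[
D^M_s=\frac{|B^M_s\cap J|}{M}-\frac{|B^M_s\cap P|}{d}.
\]
Since the blocks partition both $J$ and $P$,
\begin{equation}\label{eq:zero}
\sum_{s\in So(\Gamma)}D_s^M=0.
\end{equation}
The next result says that, however the superiors of $j$ are divided, each source obtains asymptotically the same share of the copies as of the superiors.

\begin{proposition}\label{pr:balance}
For every source $k$ of $\Gamma$, we have $\E|D_k^M|\to0$ as $M\to\infty$.
\end{proposition}

\begin{proof}
We use induction on the size $m$ of $k$ in $\Gamma$, simultaneously for all $\Gamma$, $j$ and $k$. If $j\notin S(k)$, then $B^M_k$ meets neither $J$ nor $P$, and $D_k^M=0$. This includes the case $m=1$. So assume $j\in S(k)$. If $m=2$, then $S(k)=\{j\}$ and $B^M_k\cap P=\{k\}$, and Proposition~\ref{pr:star} applies.

Let $m\ge3$. Agent $k$ has the same unit in $\Gamma^M$ as in $\Gamma\langle k\rangle^M$, and $J$, $d$ and $P\cap\bar S(k)$ are the same in both. By Proposition~\ref{pr:blocks}$(i)$, $D_k^M$ has the same law in both structures. We may therefore assume that $\Gamma=\Gamma\langle k\rangle$.

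Suppose first that $k$ is simple, with immediate successor $c$. Then $c\ne j$, because $m\ge3$. By (S2), $O=\widehat P(c)$ consists of simple sources. These do not belong to $P$, so they remain simple in $\Gamma^M$, and $D_o^M=0$ whenever $B_o^M=\{o\}$. By Proposition~\ref{pr:blocks}$(iii)$, with probability one at most one of the numbers $D_o^M$, $o\in O$, is non-zero. As $k\in O$, equation \eqref{eq:zero} yields
\[
|D_k^M|\le\Big|\sum_{o\in O}D_o^M\Big|\le\sum_{s\in So(\Gamma)\setminus O}|D_s^M|.
\]
By (S2), the sources in the last sum have size less than $m$ in $\Gamma$. Their number does not depend on $M$, so the induction hypothesis gives $\E|D_k^M|\to0$.

Now let $k$ be any source of size $m$. By (S1), every other source $s$ of $\Gamma$ has smaller size or is a simple source of size $m$. In both cases we already know that $\E|D^M_s|\to0$. Equation \eqref{eq:zero} gives the same conclusion for $k$.
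\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
One implication is Proposition~\ref{pr:AF}. For the other, we claim that for every structure $\Gamma$ and every source $k$, the block $B_k$ has the law of the team $T_k$ in a uniform forest. We use induction on $n$. If $k$ has no successors, both sets are $\{k\}$. Otherwise choose a leaf $j\in S(k)$, and keep the notation above.

Take any copy $j'\in J$. Deleting the other copies from $\Gamma^M$ and renaming $j'$ as $j$ gives back $\Gamma$. By Proposition~\ref{pr:blocks}$(ii)$ and $(i)$, for every $T\subseteq N\setminus j$,
\[
\Prob(B_k\setminus j=T,\ j\in B_k)=\Prob(B^M_k\setminus J=T,\ j'\in B_k^M),\qquad
\Prob(B_k\setminus j=T)=\Prob(B_k^M\setminus J=T).
\]
Averaging over $j'\in J$, we obtain
\[
\Prob(B_k\setminus j=T,\ j\in B_k)-\frac{|T\cap P|}{d}\,\Prob(B_k\setminus j=T)
=\E\big[D_k^M\,\mathbf 1\{B_k^M\setminus J=T\}\big].
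\]
The left-hand side does not depend on $M$, and the right-hand side tends to zero by Proposition~\ref{pr:balance}. Hence, given $B_k\setminus j=T$, agent $j$ belongs to $B_k$ with probability $|T\cap P|/d$. The team $T_k$ obeys the same rule. Moreover, $B_k\setminus j$ and $T_k\setminus j$ have the same law, by Proposition~\ref{pr:blocks}$(ii)$ and the induction hypothesis for $\Gamma-j$. This proves the claim.

By \eqref{eq:division} and \eqref{eq:output}, $W_\Gamma(v)=Prod(N,v,\Gamma)$ in every organisational situation. Proposition~\ref{pr:total} now gives $\xi=AF$.
\end{proof}

\begin{remark}
The proof determines the law of each block, but not their joint law. Likewise, the lottery in Corollary~\ref{co:lottery} need not itself be uniform. For instance, choices made in different components of $\Gamma$ may be correlated without any effect on the expected output.
\end{remark}

\section{Characterising leadership without additivity}

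Flores et al.\ (2025) observe that AF violates the strong monotonicity of Young (1985). That property compares the contributions of an agent to single coalitions, whereas a leader joins several subteams at once. We now show that an analogue of Young's theorem holds for the contributions $m_k^v(F)$. Consider the following properties.

\medskip
\emph{Rooted efficiency (RE)}: $W_\Gamma(v)=v(N)$ whenever $\Gamma$ has exactly one source.

\smallskip
\emph{Marginality (MA)}: if $m_k^v(F)=m_k^w(F)$ for all $F\in\F^\Gamma$, then $\xi_k(N,v,\Gamma)=\xi_k(N,w,\Gamma)$.

\smallskip
\emph{Dummy property (DU)}: if $m_k^v(F)=v(k)$ for all $F\in\F^\Gamma$, then $\xi_k(N,v,\Gamma)=v(k)$.
\medskip

The AF measure satisfies all three, by its definition and \eqref{eq:output}. Properties RE and DU were noted by Flores et al.\ (2025).

\begin{theorem}\label{th:young}
Let $\xi$ be a leadership measure, defined on all organisational situations, that satisfies RE, LO and NL. The following are equivalent:
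\begin{enumerate}[$(i)$]
\item $\xi$ is the Average Forest measure;
\item $\xi$ satisfies MA;
\item $\xi$ satisfies AP and DU.
\end{enumerate}
\end{theorem}

\begin{proof}
We assume $(ii)$ or $(iii)$ and verify FE, NO and AP, so that Theorem~\ref{th:main} applies.

Given $(N,v,\Gamma)$, add a new agent $r$ with an arc to each source of $\Gamma$. The forests of the new structure correspond bijectively to those of $\Gamma$. For $C\ge v(N)$, define $v_C\in\K^{N\cup r}$ by $v_C(N\cup r)=C$, and $v_C(Q)=v(Q\cap N)$ for all other $Q$. The agents of $N$ keep their units, so LO and RE give the first of the identities
\begin{equation}\label{eq:root}
W_\Gamma(v)=C-\xi_r(v_C),\qquad m_r^{v_C}(F)=C-\sum_{s\in So(\Gamma)}v(T_s(F)).
\end{equation}
The second is the definition of $m_r$. Taking $C=v(N)$ proves FE. In particular, all scores vanish in the zero game.

An agent $k$ whose contributions all vanish has score zero. Under MA this follows by comparison with the zero game, and under DU it follows from $0\le v(k)\le m_k^v(F)$. For $a\ge b\ge0$, let
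\[
v(Q)=a|Q|-b\max\{1,|Q\cap So(\Gamma)|\}\qquad(Q\neq\emptyset).
\]
This game belongs to $\K^N$ and agrees with $f_{a,b}$ on covered coalitions. Every forest has output $v(N)=an-b|So(\Gamma)|$. With $C=v(N)$, all the contributions of $r$ vanish, so $W_\Gamma(f_{a,b})=W_\Gamma(v)=v(N)$. This is NO.

It remains to derive AP from MA. Applying \eqref{eq:root} to two games with a common large $C$ shows that, on any structure, the productivity depends on the game only through the outputs of the forests. Let $\Gamma^+$ be obtained from $\Gamma$ by adding, for each source $s$, a new agent $s^+$ with the single arc $(s^+,s)$. Again the forests correspond bijectively. For $v,w\in\K^N$, define on the agents of $\Gamma^+$ the game
\[
g_{v,w}(Q)=v(Q\cap N)+|Q\setminus N|\,w(Q\cap N).
\]
It is non-negative, and it is superadditive because $v$ is superadditive and $w$ is monotone. The contribution of $s^+$ in a forest $F$ is $w(T_s(F))$. By MA, the total score of the new agents is a number $H(w)$ that does not depend on $v$. By LO,
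\[
W_{\Gamma^+}(g_{v,w})=W_\Gamma(v)+H(w).
\]
The output of $F$ is $\sum_s(v+w)(T_s(F))$ both in $g_{v,w}$ and in $g_{v+w,0}$. Therefore
\[
W_\Gamma(v)+H(w)=W_\Gamma(v+w)+H(0).
\]
Setting $v=0$ gives $H(w)-H(0)=W_\Gamma(w)$, and AP follows.
\end{proof}

\section{The effect of dropping a hypothesis}

We finally show that every hypothesis of Theorem~\ref{th:main} is needed. Example~\ref{ex:priority} does this for LO. Recall that $AF_1=1/4$ for the game $v^0$ on $\Gamma^0$.

\begin{example}\label{ex:three}
Define
\[
\xi^1_k=v(k),\qquad
\xi^2_k=v(k)+\sum_{c\in\widehat S(k)}\frac{v(\{k,c\})-v(k)-v(c)}{\delta(c)},\qquad
\xi^3_k=\min\{AF_k,\xi_k^2\}.
\]
All three are non-negative and satisfy LO and NL. They differ from AF, as they give agent $1$ the score $0$ for $v^0$ on $\Gamma^0$. In $f_{a,b}$, both $AF_k$ and $\xi_k^2$ equal $a-b+b\sum_{c\in\widehat S(k)}1/\delta(c)$. Hence $\xi^1$ satisfies every property except NO, $\xi^2$ every property except FE, and $\xi^3$ every property except AP.
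\end{example}

\begin{example}
Non-negativity, which is part of the definition of a leadership measure, is also needed. Let $h_k(j)=\Prob(j\in T_k)$ in a uniform forest. On the right-hand side of \eqref{eq:formula}, replace each $T_i$ by a random set that contains each agent $j$ independently with probability $h_i(j)$. The resulting scores satisfy LO and NL. When they are added, the terms of the agents who are not sources cancel. What remains is the expected worth of the division in which each $j$ independently joins source $s$ with probability $h_s(j)$. So AP, FE and NO hold. With arcs $(1,3),(2,3),(3,4)$ and the game $u_{\{3,4\}}$, agent $1$ scores $1/4-1/2<0$.
\end{example}

The two remaining counterexamples need correlated choices that are compatible with locality.

\begin{proposition}\label{pr:couples}
\leavevmode
\begin{enumerate}[$(i)$]
\item There is a leadership measure other than AF that satisfies AP, FE, NO, LO, RE, MA and DU.
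\item For every $n_0\ge4$, on the organisational situations with at most $n_0$ agents there is a non-negative measure other than AF that satisfies these seven properties and NL.
\end{enumerate}
\end{proposition}

\begin{proof}
Both measures will be expected marginal contributions under lotteries on $\F^\Gamma$ that do not depend on the game. All the properties other than LO and NL are then automatic.

A \emph{couple} is a pair of agents who both have in-degree two. A family $\mathcal C$ of disjoint couples is \emph{admissible} if none of their members is a successor of another. Given such a family, generate a forest in three stages. First, all the predecessors of members of the couples choose independently and uniformly. Next the couples choose, as described below. Last, all the remaining agents choose independently and uniformly. By admissibility, this can be done so that every agent chooses after all his predecessors.

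Let $\{j,j'\}\in\mathcal C$. The first stage determines which teams contain each agent of $\widehat P(j)\cup\widehat P(j')$. Call $(p,p')$ \emph{linked} if some team $T_i$ satisfies $T_i\cap\widehat P(j)=\{p\}$ and $T_i\cap\widehat P(j')=\{p'\}$. Two distinct linked pairs cannot agree in a coordinate, since the corresponding teams would then meet without being nested. So all the linked pairs belong to one of the two bijections from $\widehat P(j)$ to $\widehat P(j')$. Take that bijection, tossing a fair coin if no pair is linked. Let $j$ choose uniformly, and let $j'$ choose the image of the choice of $j$. Different couples use independent coins.

The team $T_k$ now grows by the rule in the proof of Proposition~\ref{pr:AF}, with one exception. If each member of a couple has exactly one immediate predecessor in $T_k$, then both join or neither does, each with probability $1/2$. Thus the law of $T_k$ depends only on the unit of $k$ and on the couples of $\mathcal C$ contained in $S(k)$. Also, the choice of $k$ is uniform and independent of $T_k$, because it is made before those of $S(k)$ and does not enter the rule. So \eqref{eq:formula} remains valid. The expected contribution $\xi_k^{\mathcal C}$ therefore depends only on the unit of $k$, the game on it, and the couples contained in $S(k)$. It equals $AF_k$ if there are no such couples.

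$(i)$ Let $\mathcal C$ consist of all the couples whose two members have, as their only successor, one and the same leaf of in-degree two. This family is admissible, and the unit of $k$ shows which pairs in $S(k)$ belong to it. So $\xi^{\mathcal C}$ satisfies LO. Add to $v^0$ and $\Gamma^0$ a null agent $5$ with arcs $(3,5)$ and $(4,5)$. Then $\xi_1^{\mathcal C}=1/2$, whereas $AF_1=1/4$.

$(ii)$ Put $\varepsilon=1/\binom{n_0}{2}$. Select at most one couple $C$, giving probability $\varepsilon$ to each $C$ for which $\{C\}$ is admissible, and use the lottery of $\{C\}$. If no couple is selected, use the uniform lottery. The expected contribution of $k$ is
\[
AF_k+\varepsilon\sum_{C\subseteq S(k)}\big(\xi_k^{\{C\}}-AF_k\big),
\]
where the sum runs over the couples with $\{C\}$ admissible. These can be read from the unit of $k$, so LO holds. Let $\ell$ be a null leaf. If $\ell\in C$, then every $T_i\setminus\ell$ has the same law as in a uniform forest, so the term of $C$ is zero. If $\ell\notin C$, then deleting $\ell$ changes neither the admissibility of $\{C\}$ nor its term. So NL holds. For $v^0$ on $\Gamma^0$, agent $1$ scores $(1+\varepsilon)/4$.
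\end{proof}

\section{Conclusions}

The Average Forest measure was introduced as an a priori valuation, resting on a marginalist formula and a uniform prior. We have shown that, for non-negative superadditive games on finite circuit-free charts, it is the only non-negative measure that is local, ignores null leaves, and has an additive, feasible and normalised productivity. The three conditions on productivity can be replaced by marginality and rooted efficiency.

The result also has a restrictive reading. An organisation may form its teams by any game-independent lottery over the maximal forests, and may share the expected output in any way. If the shares are non-negative, local and unaffected by null leaves, then the expected output is that of the uniform lottery. To obtain a different output from such a lottery, one of these three requirements has to be given up, for instance by letting managers be evaluated on information from outside their units.

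Uniqueness depends on comparing organisations of unbounded size, and on not recording whether two subordinates share an outside superior. If that information is allowed, other measures appear, such as the one in Example~\ref{ex:priority}. We leave open the problem of describing all of them.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balister, P., Bollob\'as, B., Janson, S. (2015). Consistent random vertex-orderings of graphs. arXiv:1506.03343.

Baron, R., B\'eal, S., R\'emila, E., Solal, P. (2011). Average tree solutions and the distribution of Harsanyi dividends. \emph{International Journal of Game Theory} 40, 331--349.

B\'eal, S., R\'emila, E., Solal, P. (2010). Rooted-tree solutions for tree games. \emph{European Journal of Operational Research} 203, 404--408.

van den Brink, R. (2009). Comparable axiomatizations of the Myerson value, the restricted Banzhaf value, hierarchical outcomes and the average tree solution for cycle-free graph restricted games. Tinbergen Institute Discussion Paper 2009-108/1.

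van den Brink, R., Borm, P. (2002). Digraph competitions and cooperative games. \emph{Theory and Decision} 53, 327--342.

van den Brink, R., Gilles, R.P. (2000). Measuring domination in directed networks. \emph{Social Networks} 22, 141--157.

Demange, G. (2004). On group stability in hierarchies and networks. \emph{Journal of Political Economy} 112, 754--778.

Derks, J., Haller, H. (1999). Null players out? Linear values for games with variable supports. \emph{International Game Theory Review} 1, 301--314.

Diaconis, P., Freedman, D. (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8, 745--764.

Flores, R., Molina, E., Tejada, J. (2025). Measuring leadership and productivity in an organisational structure. arXiv:2508.00181.

Herings, P.J.J., van der Laan, G., Talman, A.J.J. (2008). The average tree solution for cycle-free graph games. \emph{Games and Economic Behavior} 62, 77--92.

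Khmelnitskaya, A. (2010). Values for rooted-tree and sink-tree digraph games and sharing a river. \emph{Theory and Decision} 69, 657--669.

Khmelnitskaya, A., Talman, A.J.J. (2014). Tree, web and average web values for cycle-free directed graph games. \emph{European Journal of Operational Research} 235, 233--246.

Masanes, Ll., Ac\'{\i}n, A., Gisin, N. (2006). General properties of nonsignaling theories. \emph{Physical Review A} 73, 012112.

Weber, R.J. (1988). Probabilistic values for games. In A.E. Roth (ed.), \emph{The Shapley Value}, Cambridge University Press, 101--119.

Young, H.P. (1985). Monotonic solutions of cooperative games. \emph{International Journal of Game Theory} 14, 65--72.
\endgroup

\end{document}
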